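\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{challenge}{Challenge}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\reals}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calS}{\mathcal S}
\newcommand{\calY}{\mathcal Y}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathop{\mathbf E}}
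\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\renewcommand{\vec}[1]{\bm{#1}}

\title{Covering and Certifying Quantum Gibbs States\\ with Unbounded Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the certification, or identity testing, of Gibbs states of $k$-local Hamiltonians on $n$ qubits. Bluhm et al.\ recently showed that $\widetilde O(n^{2k}\beta^2/\eps^4)$ copies suffice at inverse temperature $\beta$ and trace distance $\eps$, and asked for the optimal sample complexity. We consider two questions: (i) How many copies are really needed? (ii) Does this number stay polynomial when the couplings are unbounded? For every fixed $k\ge2$, we prove that the sample complexity is
\[
\Theta\!\left(\frac{n^k\cdot\min\{n,\log\beta\}}{\eps^2}\right)
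\]
whenever $2^{-n}\le\eps\le1/8$ and $\beta$ exceeds a fixed polynomial in $n/\eps$. This includes $\beta=\infty$. The upper bound holds for tolerant testing of two unknown states, and the lower bound holds for a known reference state. So, although the model has $\Theta(n^k)$ parameters, testing it costs more than the number of parameters, and not its square root. We also show that testers which measure one copy at a time need $\min\{2^n,\beta\}^{\Omega(1)}$ copies. The upper bound adapts to quantum exponential families an idea of Kalavasis, Stavropoulos and Zampetakis for covering an unbounded parameter space.
\end{abstract}

\section{Introduction}

This paper is about testing whether an unknown state $\rho$ equals a reference state $\rho_0$, when both are thermal states of local Hamiltonians. An operator on $n$ qubits is \emph{$k$-local} if it is a real linear combination of Pauli strings $P$ of weight $|P|\le k$. We consider the class
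\[
\calG(n,k,\beta)=\Big\{\frac{e^{-H}}{\Tr e^{-H}}\;:\;H=\sum_{1\le |P|\le k}a_PP,\quad |a_P|\le\beta\Big\},
\]
and write $\calG(n,k,\infty)$ when the couplings $a_P$ are unrestricted. Equivalently, the couplings lie in $[-1,1]$ and $\beta$ is the inverse temperature. These states are the quantum analogue of Markov random fields, and are used as generative models under the name of quantum Boltzmann machines \cite{AARKM18,CB24}. The tester receives copies of $\rho$ and must tell $\rho=\rho_0$ from $\dtr(\rho,\rho_0)\ge\eps$, where $\dtr(\rho,\rho_0)=\frac12\|\rho-\rho_0\|_1$. This task is called \emph{certification}.

In the best understood models, identity testing costs about the square root of the number of parameters. This is so for distributions on a finite set \cite{Pan08} and for product distributions \cite{CDKS17}. It is also so for arbitrary $n$-qubit states, which have about $4^n$ parameters and are certified with $\Theta(2^n/\eps^2)$ copies \cite{OW15,BOW19}. Testing of classical Ising models was initiated in \cite{DDK19}, and Anshu \cite{Ans22} asked whether quantum Gibbs states can be certified efficiently. One could first estimate the couplings \cite{AAKS21}, but this takes $e^{\Omega(\beta)}$ copies \cite{HKT22}. Bluhm et al.\ \cite{BCE25,BCE26} avoided this cost with a time-efficient tester that uses $\widetilde O(n^{2k}\beta^2/\eps^4)$ copies, measured one at a time. To our knowledge, this is the best bound in the literature for the class. Both papers point out that a matching lower bound is missing, and pose the following open problem (\cite[Section 1.2]{BCE25}, \cite[Section 1.3]{BCE26}).

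\begin{challenge}[Optimal Certification]\label{ch:optimal}
How many copies are necessary and sufficient to certify local Gibbs states?
\end{challenge}

The known bound grows without limit as $\beta\to\infty$. Classically, such growth is unnecessary: Ising models with arbitrary couplings can be learned, and hence tested, from $O(n^2/\eps^2)$ samples \cite{DMR20}. The reason is that the optimal test between two Ising models is the sign of a quadratic polynomial. This argument is not available for Hamiltonians that do not commute.

\begin{challenge}[Unbounded Couplings]\label{ch:unbounded}
Can local Gibbs states be certified from polynomially many copies with no bound on $\beta$?
\end{challenge}

We approach both challenges through covers. An \emph{$\eps$-cover} of a class is a set that has an element within distance $\eps$ of each member. It is \emph{proper} if it is a subset of the class. Kalavasis, Stavropoulos and Zampetakis \cite{KSZ22}, in their work on sums of independent integer random variables, built small proper covers of exponential families with an unbounded parameter space. They observed that a member of the family is determined by its energy gaps above the mode. To approximate it, one must preserve the small gaps, while the large gaps only have to remain large.

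\subsection{Our Contribution}

We answer Challenge \ref{ch:unbounded} positively. We answer Challenge \ref{ch:optimal} up to a constant factor for all $\beta$ above a fixed polynomial in $n/\eps$. The locality $k\ge2$ is a constant throughout.

\paragraph{Results for Gibbs states.} Our main result is the following.

\begin{inftheorem}[Certification Theorem \ref{thm:main}]
For $\beta\ge\mathrm{poly}(n/\eps)$, certifying $\calG(n,k,\beta)$ takes $\Theta(n^k\min\{n,\log\beta\}/\eps^2)$ copies. The same number suffices when both states are unknown and the test is tolerant.
\end{inftheorem}

The dependence on $\beta$ is therefore logarithmic, and it saturates at $\beta=2^{\Theta(n)}$. For two-body interactions of arbitrary strength the answer is $\Theta(n^3/\eps^2)$, which is $n$ times the cost of \emph{learning} a classical Ising model. Our tester measures all copies jointly. The next result shows that, in the measurement model of \cite{BCE25,BCE26}, a polynomial dependence on $\beta$ cannot be avoided.

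\begin{inftheorem}[Single-Copy Theorem \ref{thm:single}]
For $\beta\ge\mathrm{poly}(n/\eps)$, a tester that measures one copy at a time, even adaptively, needs $\Omega(\min\{2^n,\beta\}^{c}/\eps^2)$ copies, for an absolute constant $c>0$.
\end{inftheorem}

\noindent\textbf{Scope.} Our upper bound holds for every $\beta$. Below the polynomial threshold it gives $O(n^k\log(n/\eps)/\eps^2)$ copies, but we do not prove a matching lower bound there. We count copies only; unlike the tester of \cite{BCE25,BCE26}, ours is not time-efficient.

\paragraph{Technical Contributions.} The upper bound rests on a cover whose size does not depend on $\beta$. In \cite{KSZ22}, the observation about gaps is combined with a theorem on polyhedral cones, which yields representatives of norm $O(\log(1/\eps))$. That conclusion is false for quantum families (Remark \ref{rem:radius}), but the observation itself survives. We express it through the resolvent at the bottom of the spectrum, which records small gaps and nearly forgets large ones. The resolvent is a rational function, so sign-pattern counting \cite{War68,GJ95} bounds the number of its essentially different values. The passage from a cover to a tester uses known tools \cite{Yat85,BO21,HLM17}.

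Most of the work is in the lower bound. We store $L$ bits of a secret key in each of $\Theta(n^k)$ couplings, where $L=\Theta(\min\{n,\log\beta\})$. A copy of the Gibbs state then reveals a noisy parity of two random key bits, and almost nothing else. To achieve this, the digits are decoded and the parity is checked in a sector that the state almost never occupies, but that still shifts its energy. Our analysis follows the method of perturbation gadgets \cite{KKR06,OT08}, and the idea of storing a string in the digits of a coupling appears in \cite{CPW15}. The point of our construction is its cost. The tight bound requires all $\Theta(n^kL)$ bits to be read with only $O(n)$ qubits, with no increase in locality, and with couplings of size $2^{O(L)}\mathrm{poly}(n/\eps)$.

\paragraph{Roadmap.} Section \ref{sec:warmup} treats bounded couplings. Section \ref{sec:main} states the main results, builds the cover and proves the lower bound. The Appendix lists the standard tools that we use and contains the two remaining proofs.

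\section{Warm-Up: Certification with Bounded Couplings}\label{sec:warmup}

We first record that any small cover gives a tester. Logarithms are natural unless a base is shown.

\begin{theorem}[From Covers to Testers]\label{thm:tester}
Let $\eps,\delta\in(0,1)$ and $\eps_0\ge0$. Let $\calS$ be a class of states that has an $(\eps/16)$-cover consisting of $M$ states, and set $t=\lceil 15\eps^{-2}\log(4M^2/\delta^2)\rceil$. There is a measurement on $\rho^{\otimes t}\otimes\rho_0^{\otimes t}$ that, for all unknown $\rho,\rho_0\in\calS$, tells $\dtr(\rho,\rho_0)\le\eps_0$ from $\dtr(\rho,\rho_0)\ge\eps_0+\eps$ with error probability at most $\delta$.
\end{theorem}

The proof is in Appendix \ref{app:tester}. It takes one test for each pair of cover elements, as in \cite{Yat85,BO21}, and merges the tests by a form of the quantum OR bound \cite{HLM17}.

For finite $\beta$, a grid provides the cover, as in \cite{BCE25}. Let $m=O(n^k)$ be the number of couplings, and round each of them towards zero to a multiple of $\eps/m$. This changes $H$ by at most $\eps$ in operator norm. By Lemma \ref{lem:lipschitz}, $\calG(n,k,\beta)$ has a proper $\eps$-cover of size at most
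\begin{equation}\label{eq:grid}
(1+2\beta m/\eps)^m .
\end{equation}
Hence $O(n^k\log(2+n\beta/\eps)/\eps^2)$ copies suffice. We will see that this simple bound is tight when $\mathrm{poly}(n/\eps)\le\beta\le2^{n}$, and that larger couplings call for a different cover.

\section{Structure and Certification of Gibbs States}\label{sec:main}

\subsection{Preliminaries and Definitions}

\noindent\textbf{Notation.} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, (unnormalized) Frobenius and trace norms. The Gibbs state of $H$ is $e^{-H}/\Tr e^{-H}$. Every Pauli coefficient of $H$ is at most $\|H\|$ in absolute value. So the Gibbs state of a $k$-local $H$ with $\|H\|\le\beta$ lies in $\calG(n,k,\beta)$.
\smallskip

\noindent\textbf{Quantum Exponential Families.} Let $\vec T=(T_1,\dots,T_m)$ be Hermitian $N\times N$ matrices. For $\vec a\in\reals^m$, let $H_{\vec a}=\sum_ja_jT_j$ and let $\rho_{\vec a}$ be its Gibbs state. For $\calA\subseteq\reals^m$, we set $\calE_{\vec T}(\calA)=\{\rho_{\vec a}:\vec a\in\calA\}$.
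\smallskip

\noindent\textbf{Certification.} Let $\Cert(n,k,\beta,\eps)$ be the least $t$ with the following property. For every $\rho_0\in\calG(n,k,\beta)$, some measurement on $t$ copies accepts $\rho_0$, and rejects every $\rho\in\calG(n,k,\beta)$ with $\dtr(\rho,\rho_0)\ge\eps$, each with probability at least $2/3$. Define $\Cert_1$ in the same way for testers that measure each copy separately, with a measurement that may depend on the earlier outcomes.

\subsection{Main results}

\begin{theorem}[Structure of Quantum Exponential Families]\label{thm:cover}
For every $\vec T$, every $\calA\subseteq\reals^m$ and every $\eps\in(0,1)$, the family $\calE_{\vec T}(\calA)$ has a proper $\eps$-cover of size at most $(400N^5/\eps)^{m+1}$.
\end{theorem}

\begin{theorem}[Certifying Gibbs States]\label{thm:main}
For every $k\ge2$ there is a constant $C_k$ such that, for all $n\ge C_k$, $2^{-n}\le\eps\le1/8$ and $(n/\eps)^{C_k}\le\beta\le\infty$,
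\[
\Cert(n,k,\beta,\eps)=\Theta\!\left(\frac{n^k\min\{n,\log\beta\}}{\eps^2}\right).
\]
Moreover, $O\big((n^k\min\{n,\log\beta\}+\log(1/\delta))/\eps^2\big)$ copies of two unknown states of the class suffice to tell distance at most $\eps_0$ from distance at least $\eps_0+\eps$, with error probability $\delta$. The implied constants depend only on $k$.
\end{theorem}

\begin{theorem}[Single-Copy Measurements]\label{thm:single}
There are absolute constants $C,c>0$ such that, for all $k\ge2$, $n\ge C$, $0<\eps\le1/8$ and $(n/\eps)^C\le\beta\le\infty$,
\[
\Cert_1(n,k,\beta,\eps)\ge c\cdot\min\{2^n,\beta\}^{c}/\eps^2 .
\]
\end{theorem}

A finite cover of a class also covers its closure. So the upper bound for $\beta=\infty$ extends to the maximally mixed state on the ground space of any $k$-local Hamiltonian, with no assumption on the spectral gap. In the other direction, Theorems \ref{thm:tester} and \ref{thm:main} together show that our covers of $\calG(n,k,\beta)$ are optimal, up to a constant factor in the exponent, in the stated range.

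\subsection{Covering a Quantum Exponential Family}

We begin by explaining why the parameter space cannot be cut off at radius $O(\log(1/\eps))$, as it is in \cite{KSZ22}.

\begin{remark}\label{rem:radius}
Consider $H=a(X\oplus0)+b(Z\oplus(-1))$ on $\mathbb C^2\oplus\mathbb C$, a family studied by Weis and Knauf \cite{WK12}. For $b>0$, the two lowest eigenvalues are $-\sqrt{a^2+b^2}$ and $-b$. Take $a=\sqrt{2b}$ and let $b\to\infty$. The gap tends to $1$ and the ground vector tends to $\ket1$. A member of the family that is $\eps$-close to the limit state, for small $\eps$, needs $|a|=O(\eps b)$ to match the ground vector and $a^2/b=\Omega(1)$ to match the gap. Hence $b=\Omega(1/\eps^2)$.
\end{remark}

We therefore count representatives without bounding their norms. Define the operator of gaps and its resolvent by
\[
K_{\vec a}=H_{\vec a}-\lambda_{\min}(H_{\vec a})I\succeq0,\qquad R_{\vec a}=(I+K_{\vec a})^{-1}.
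\]
Two numbers $1/(1+x)$ and $1/(1+x')$ are close if the gaps $x,x'$ nearly agree or if both are large. These correspond to the two alternatives in the \emph{structural distance} of \cite{KSZ22}. The quantity $\|R_{\vec a}-R_{\vec b}\|_F$ plays the role of that distance here, and it needs no common eigenbasis.

\begin{lemma}[Resolvents and Trace Distance]\label{lem:resolvent}
For all $\vec a,\vec b\in\reals^m$, we have $\dtr(\rho_{\vec a},\rho_{\vec b})\le2\sqrt N\,\|R_{\vec a}-R_{\vec b}\|_F$.
\end{lemma}

\begin{proof}
The function $\phi(x)=e^{1-1/x}$ has derivative in $[0,4/e]$ on $(0,1]$. Let $E=\phi(R_{\vec a})=e^{-K_{\vec a}}$ and $E'=\phi(R_{\vec b})=e^{-K_{\vec b}}$. Lemma \ref{lem:frobenius} gives $\|E-E'\|_1\le\sqrt N\|E-E'\|_F\le2\sqrt N\|R_{\vec a}-R_{\vec b}\|_F$. Since $K_{\vec a}$ has a zero eigenvalue, $\Tr E\ge1$. Therefore
\[
\Big\|\frac{E}{\Tr E}-\frac{E'}{\Tr E'}\Big\|_1\le\frac{\|E-E'\|_1+|\Tr E-\Tr E'|}{\Tr E}\le2\|E-E'\|_1. \qedhere
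\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
We treat the ground energy as one more variable. For $(\vec a,x)\in\reals^{m+1}$, let $S=I+H_{\vec a}-xI$. Set $J=\lceil3N^{3/2}/\eps\rceil$ and consider the real polynomials
\[
\mathrm{Re}\,(\adj S)_{uv}-\tfrac jJ\det S,\qquad \mathrm{Im}\,(\adj S)_{uv}-\tfrac jJ\det S,
\]
for $u,v\in[N]$ and integers $|j|\le J$. Each has degree at most $N$, and there are $2N^2(2J+1)\le18N^{7/2}/\eps$ of them. Call the vector of their signs at $(\vec a,\lambda_{\min}(H_{\vec a}))$ the \emph{type} of $\vec a$. By Proposition \ref{prop:warren}, there are at most $(8eN\cdot18N^{7/2}/\eps)^{m+1}\le(400N^5/\eps)^{m+1}$ types.

At such a point, $\det S\ge1$ and $R_{\vec a}=\adj S/\det S$. The entries of $R_{\vec a}$ have modulus at most $1$, so the type determines their real and imaginary parts to within $1/J$. If $\vec a$ and $\vec b$ have the same type, then $\|R_{\vec a}-R_{\vec b}\|_F\le\sqrt2N/J$, and Lemma \ref{lem:resolvent} gives $\dtr(\rho_{\vec a},\rho_{\vec b})\le\eps$. We obtain the cover by picking one element of $\calA$ of each type that occurs in $\calA$.
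\end{proof}

\subsection{Hiding a Verifier in a Gibbs State}

For the lower bounds, we need Gibbs states that favor the strings accepted by a verifier, without showing the verifier's work. We use the same symbol for a qubit $u$ and for the projector $\proj1$ on it, and $X_u$ is the Pauli $X$ on that qubit.

The qubits are split into \emph{visible} qubits, \emph{memory} qubits (possibly none), $r$ \emph{witness} qubits and one \emph{flag} qubit $f$. We fix an orthonormal basis $\{\ket y\}$ of the visible qubits. Blocks of a block diagonal operator are denoted by subscripts.

\begin{definition}[Verifier]\label{def:verifier}
Let $\kappa>0$ and $U\ge1$. A \emph{$(\kappa,U)$-verifier} consists of a nonempty set $\calY$ of visible labels and of operators $V,A,Q$ of norm at most $U$, with the following properties.
\begin{enumerate}
\item (Legal labels) $V$ is $k$-local, acts on the visible qubits and is diagonal in $y$. It equals $0$ on $\calY$ and is at least $1$ elsewhere.
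\item (Memory) $A$ is $k$-local, acts on the visible and memory qubits and is block diagonal in $y$. For each $y\in\calY$, there is a unit vector $\mu_y$ with
\[
A_y\mu_y=0,\qquad A_y\succeq I-\proj{\mu_y},\qquad|\langle0\cdots0|\mu_y\rangle|^2\ge1-4\kappa .
\]
\item (Penalty) $Q$ is $2$-local, does not act on the flag, and is block diagonal in $y$ and in the witness string $w\in\{0,1\}^r$. Its average over witnesses, $\overline Q=2^{-r}\sum_w\bra wQ\ket w$, is $1$-local. For each $y\in\calY$, the numbers $\pen(y,w)=\bra{\mu_y}Q_{y,w}\ket{\mu_y}$ are nonnegative integers, and at most one of them is zero.
\end{enumerate}
We set $\acc(y)=1$ if $\pen(y,w)=0$ for some $w$, and $\acc(y)=0$ otherwise.
\end{definition}

Let $\ket\Omega=\ket{0\cdots0}\otimes\ket+^{\otimes r}\otimes\ket0$ be a state of the memory, the witness and the flag. It depends neither on $y$ nor on $V,A,Q$.

\begin{lemma}[Hidden Verifier]\label{lem:gadget}
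Let $0<\eta\le1/2$ and $0<\kappa\le\eta/(10n)$. Consider a $(\kappa,U)$-verifier on at most $n$ qubits in total. Let $p$ be the distribution on $\calY$ that is proportional to $1+\eta$ where $\acc(y)=1$ and to $1-\eta$ where $\acc(y)=0$. There is a $k$-local $H$ with $\|H\|\le(2^rU/\kappa)^{20}$ whose Gibbs state is within trace distance $4\sqrt\kappa$ of
\[
\sum_{y\in\calY}p(y)\proj y\otimes\proj\Omega .
\]
\end{lemma}

The idea is as follows. While the flag is off, a strong field holds the witness in the uniform superposition. A weak term lets the flag turn on, and this connects the superposition to every witness at once. A witness with zero penalty then lowers the energy by about $\kappa^22^{-r}$, while the state hardly changes. Rescaling $H$ turns this small shift into the desired bias.

\begin{proof}
Set
\[
\lambda=\log\frac{1+\eta}{1-\eta}\in[2\eta,\log3],\quad \Lambda_1=\frac{2^r}{\kappa^2},\quad \xi=\frac{\kappa^2}{\Lambda_1},\quad b=2\Lambda_1U+2,\quad\Lambda_2=\frac{3b^2}{\xi},
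\]
and define
\begin{align*}
A'&=A+(I-f)\sum_{u\text{ witness}}\frac{I-X_u}2, & W&=\Lambda_1\big(Q-(I-f)\overline Q\big)+f-\kappa X_f,\\
G&=\Lambda_2A'+W, & H&=\lambda\Lambda_1\big(G+(1+\|G\|)V\big).
\end{align*}
Since $\overline Q$ is $1$-local, $W$ is $2$-local, and so $H$ is $k$-local. All these operators are block diagonal in $y$, and $\|W\|\le b$. For the norm, put $\Delta=2^rU/\kappa\ge20$. Then $\Lambda_1\le\Delta^2$, $b\le\Delta^3$, $1/\xi\le\Delta^4$, $\Lambda_2\le\Delta^{11}$ and $\|A'\|\le\Delta$. It follows that $\|G\|\le\Delta^{13}$ and $\|H\|\le\Delta^{20}$.

In Steps 1 and 2, we fix $y\in\calY$ and work in its block.

\paragraph{Step 1: The effective Hamiltonian.} The two summands of $A'_y$ are positive semidefinite, act on different qubits and have no eigenvalue in $(0,1)$. Let $\Pi$ project onto the kernel of $A'_y$ and let $\Pi^\perp=I-\Pi$. Then $A'_y\succeq\Pi^\perp$. The kernel has the orthonormal basis
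\[
\ket d=\ket{\mu_y}\ket+^{\otimes r}\ket0,\qquad\ket{e_w}=\ket{\mu_y}\ket w\ket1\quad(w\in\{0,1\}^r).
\]
In this basis, the matrix of $\Pi W_y\Pi$ is given by
\begin{equation}\label{eq:arrow}
\bra dW_y\ket d=0,\quad\bra dW_y\ket{e_w}=-\kappa2^{-r/2},\quad\bra{e_w}W_y\ket{e_{w'}}=\mathbf 1\{w=w'\}\big(1+\Lambda_1\pen(y,w)\big).
\end{equation}
The first entry vanishes because $Q$ and $\overline Q$ have the same expectation in $\ket d$.

Let $\nu$ be the unique positive solution of
\begin{equation}\label{eq:secular}
\Lambda_1\nu=\sum_w\frac1{1+\Lambda_1\pen(y,w)+\nu}.
\end{equation}
By \eqref{eq:arrow}, the vector $\ket d+\sum_w\frac{\kappa2^{-r/2}}{1+\Lambda_1\pen(y,w)+\nu}\ket{e_w}$ is an eigenvector with eigenvalue $-\nu$. The quadratic form is positive on the span of the $\ket{e_w}$, which has codimension one in the kernel. So $-\nu$ is the only negative eigenvalue.

Equation \eqref{eq:secular} gives $\nu\le2^r/\Lambda_1=\kappa^2$. A witness with zero penalty contributes a number in $[1-\kappa^2,1]$ to the sum. All other witnesses together contribute at most $2^r/\Lambda_1=\kappa^2$. Hence
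\begin{equation}\label{eq:nu}
|\Lambda_1\nu-\acc(y)|\le\kappa^2 .
\end{equation}

\paragraph{Step 2: The spectrum of a block.} The inequality $2b\,\alpha\alpha'\le\xi\alpha^2+(b^2/\xi)\alpha'^2$ for real $\alpha,\alpha'$ gives
\[
\Pi W_y\Pi^\perp+\Pi^\perp W_y\Pi\succeq-\xi\Pi-(b^2/\xi)\Pi^\perp .
\]
Also $\Pi^\perp W_y\Pi^\perp\succeq-b\Pi^\perp$ and $\Lambda_2\ge1+b+b^2/\xi$. Therefore
\begin{equation}\label{eq:lower}
G_y\succeq\Pi W_y\Pi-\xi\Pi+\Pi^\perp .
\end{equation}
Let $E_y$ be the lowest eigenvalue of $G_y$ and let $\varphi_y$ be a unit eigenvector for it. By \eqref{eq:lower}, $E_y\ge-\nu-\xi$. Using the eigenvector from Step 1 as a trial vector, $E_y\le-\nu<0$. Together with \eqref{eq:nu}, this gives
\begin{equation}\label{eq:energy}
|\lambda\Lambda_1E_y+\lambda\,\acc(y)|\le2\lambda\kappa^2\le3\kappa^2 .
\end{equation}

The off-diagonal part of \eqref{eq:arrow} has norm $\kappa$, so $\Pi W_y\Pi\succeq\Pi-\proj d-\kappa\Pi$. Since $\xi\le\kappa$, inequality \eqref{eq:lower} implies
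\[
G_y\succeq(1-2\kappa)I-\proj d .
\]
This has two consequences. First, the second lowest eigenvalue of $G_y$ is at least $1-2\kappa\ge1/2$. Second, evaluating at $\varphi_y$ gives $|\langle d|\varphi_y\rangle|^2\ge1-2\kappa$. As $|\langle d|\Omega\rangle|^2\ge1-4\kappa$, we conclude that
\begin{equation}\label{eq:vector}
\dtr(\proj{\varphi_y},\proj\Omega)\le(\sqrt2+2)\sqrt\kappa .
\end{equation}

\paragraph{Step 3: The Gibbs state.} On blocks with $y\notin\calY$, we have $H_y\succeq\lambda\Lambda_1I$. So the eigenvectors $\ket y\ket{\varphi_y}$, $y\in\calY$, have negative energy, and all other eigenvalues of $H$ are at least $\lambda\Lambda_1/2\ge\eta/\kappa^2\ge10n/\kappa$. The latter carry total Gibbs weight at most $2^ne^{-10n/\kappa}\le\kappa$. Hence the Gibbs state is within $\kappa$ of
\[
\sum_{y\in\calY}p'(y)\proj y\otimes\proj{\varphi_y},\qquad p'(y)\propto e^{-\lambda\Lambda_1E_y}.
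\]
We have $p(y)\propto e^{\lambda\acc(y)}$, so \eqref{eq:energy} gives $p'(y)\ge e^{-6\kappa^2}p(y)$ for every $y$. Thus $p$ and $p'$ are within $6\kappa^2\le\kappa$ in total variation. By \eqref{eq:vector}, the total error is at most $2\kappa+(\sqrt2+2)\sqrt\kappa\le4\sqrt\kappa$, since $\kappa\le1/20$.
\end{proof}

\begin{remark}[The Reference State]\label{rem:null}
Keep the qubits, $\calY$ and $V$, let $A$ be the sum of the projectors $u$ over the memory qubits, and let $Q=I$. This \emph{trivial verifier} accepts nothing, so Lemma \ref{lem:gadget} applies to it with $p$ uniform on $\calY$.
\end{remark}

\subsection{Certifying Gibbs States}

We now use the memory qubits to store a long key. A memory qubit in a superposition holds a real number as its probability of being excited. This probability can be tiny, so that a copy of the state reveals almost nothing about it, while the verifier can still read all its digits.

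\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Upper Bound.} We have $N=2^n$, $m=O(n^k)$ and $\eps\ge2^{-n}$. So Theorem \ref{thm:cover} gives an $(\eps/16)$-cover of size $\exp(O(n^{k+1}))$. For finite $\beta\ge n/\eps$, the grid \eqref{eq:grid} gives one of size $\exp(O(n^k\log\beta))$. Applying Theorem \ref{thm:tester} to the smaller cover proves the claim about two unknown states. It also bounds $\Cert$, because a tester that knows $\rho_0$ can prepare copies of it.

\paragraph{Lower Bound.} Let $L$ be an integer with $1\le L\le n/18$, to be chosen in Step 5. Set
\[
q=\Big\lfloor\frac n{4k+8}\Big\rfloor,\qquad D=q^kL,\qquad\eta=4\eps,\qquad\kappa=\frac{\eps^4}{n^{2k+2}},\qquad\gamma=\kappa4^{-L}.
\]
A \emph{cell} is a pair $s=(\vec i,l)$ of an address $\vec i\in[q]^k$ and a position $l\in[L]$. A \emph{key} $z\in\{0,1\}^D$ assigns a bit to each cell. We pack the bits at each address into the integer
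\[
\val(\vec i)=1+\sum_{l=1}^L2^{l-1}z_{\vec i,l}\in[1,2^L].
\]

\paragraph{Step 1: Visible qubits.} There are two sides, $h\in\{1,2\}$, and one output qubit $o$. Side $h$ has $k$ address registers $(x^h_{j,i})_{i\in[q]}$, $j\in[k]$, and one position register $(v^h_l)_{l\in[L]}$. We use the computational basis and put
\[
V=\sum_{h}\Big[\sum_{j}\Big(\sum_ix^h_{j,i}-I\Big)^2+\Big(\sum_lv^h_l-I\Big)^2\Big].
\]
A label is legal when each register contains exactly one $1$. So $\calY$ is the set of triples $(s_1,s_2,o)$ of two cells and a bit.

\paragraph{Step 2: Memory.} Fix a side, drop its superscript, and let $g:[q]^k\to[1,4^L]$ be a table. We store $g$ in a bank of $q$ memory qubits $u_1,\dots,u_q$. Define $\tau_{\vec i}>0$ by
\[
\frac{\tau_{\vec i}^2}{1+\tau_{\vec i}^2}=\gamma g(\vec i).
\]
Since $\gamma\le\gamma g(\vec i)\le\kappa$, we have $\sqrt\gamma\le\tau_{\vec i}\le1/2$. Hence $\theta_{\vec i}=1/\tau_{\vec i}-\tau_{\vec i}\ge1$. Let
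\[
A_g=\sum_{\vec i\in[q]^k}x_{1,i_1}\cdots x_{k-1,i_{k-1}}\big(\theta_{\vec i}\,u_{i_k}+\tau_{\vec i}\,x_{k,i_k}\big)-\sum_{i\in[q]}x_{k,i}X_{u_i},\qquad M_g=\frac1\gamma\sum_{i\in[q]}u_i .
\]
The operator $A_g$ is $k$-local and the readout $M_g$ is $1$-local.

Consider a legal label with address $\vec i$ on this side. In its block, $A_g$ is a sum of single-qubit operators. On $u_i$ with $i\ne i_k$, the operator is $\theta_{(i_1,\dots,i_{k-1},i)}\,u_i$, which has kernel $\ket0$ and gap at least $1$. On $u_{i_k}$, it is
\[
\begin{pmatrix}\tau_{\vec i}&-1\\-1&1/\tau_{\vec i}\end{pmatrix},
\]
whose kernel is spanned by $\ket0+\tau_{\vec i}\ket1$ and whose other eigenvalue is at least $2$. So the bank has a unique zero-energy state, with gap at least $1$. This state has squared overlap $1-\gamma g(\vec i)\ge1-\kappa$ with $\ket{0\cdots0}$, and the expectation of $M_g$ in it is exactly $g(\vec i)$.

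We give each side $h$ two banks, for the tables $\val$ and $\val^2$, with readouts $M^h_{\val}$ and $M^h_{\val^2}$. Let $A$ be the sum of the four operators $A_g$. It satisfies the memory condition of Definition \ref{def:verifier}.

\paragraph{Step 3: Penalty.} The witness consists of digits $c^h_l$, products $\pi^h_l$ and a carry $e$, so $r=4L+1$. Put $B^h=I+\sum_l2^{l-1}c^h_l$ and
\begin{align*}
Q={}&\sum_h\Big((B^h)^2-2B^hM^h_{\val}+M^h_{\val^2}\Big)\\
&+\sum_{h,l}\Big(c^h_lv^h_l-2c^h_l\pi^h_l-2v^h_l\pi^h_l+3\pi^h_l\Big)+\Big(o+\sum_{h,l}\pi^h_l-2e\Big)^2 .
\end{align*}
Every monomial acts on at most two qubits, and at most one of them is outside the witness. Hence $Q$ is $2$-local and $\overline Q$ is $1$-local.

Let $y=(s_1,s_2,o)$ with $s_h=(\vec i_h,l_h)$. By Step 2, the first sum contributes $\sum_h(B^h-\val(\vec i_h))^2$ to $\pen(y,w)$. This vanishes exactly when $c^h_l=z_{\vec i_h,l}$ for all $h,l$. Each term of the second sum is the standard penalty for a product of bits \cite{BH02}: it is a nonnegative integer, and vanishes exactly when $\pi^h_l=c^h_lv^h_l$. When these two sums vanish, the last term is $(o+z_{s_1}+z_{s_2}-2e)^2$. So the penalties are nonnegative integers, at most one is zero, and
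\[
\acc(y)=1\iff o+z_{s_1}+z_{s_2}\text{ is even}.
\]

We have used $(2k+4)q+6L+3\le n$ qubits. Any others carry no terms, are maximally mixed in all our states, and can be ignored. The operators $V,A,Q$ are sums of $n^{O(k)}$ terms, each of norm $O(4^L/\gamma)$. So we may take $U=(2^Ln/\eps)^{O(k)}$.

Now apply Lemma \ref{lem:gadget} to this verifier and to the trivial one. There is a constant $C'\ge1$, depending only on $k$, such that the following holds when $\beta\ge(2^Ln/\eps)^{C'}$. The class $\calG(n,k,\beta)$ contains a state $\rho_z$ for each key $z$, and a reference state $\rho_\star$, which are within $4\sqrt\kappa$ of $p_z\otimes\proj\Omega$ and $p_\star\otimes\proj\Omega$ respectively, where
\[
p_z(s_1,s_2,o)=\frac{1+\eta(-1)^{o+z_{s_1}+z_{s_2}}}{2D^2},\qquad p_\star(s_1,s_2,o)=\frac1{2D^2}.
\]
These two distributions are at total variation distance $\eta/2=2\eps$. Therefore $\dtr(\rho_z,\rho_\star)\ge2\eps-8\sqrt\kappa\ge\eps$ for every $z$.

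\paragraph{Step 4: Indistinguishability.} Let $t\le D/(256\eps^2)=D/(16\eta^2)$. We use the second moment computation that is standard for rank-one spiked models (see, e.g., \cite{PWBM18}). Let $z,z'$ be independent uniform keys and let $\zeta=\frac1D\sum_s(-1)^{z_s+z'_s}$, an average of $D$ independent signs. Summing over $o$ cancels the terms linear in $\eta$, so
\[
\sum_{y}\frac{p_z(y)p_{z'}(y)}{p_\star(y)}=1+\eta^2\zeta^2 .
\]
Let $\Gamma$ be an independent standard Gaussian. Using $\E e^{\alpha\zeta}\le e^{\alpha^2/(2D)}$, we get
\[
1+\chi^2\Big(\E_zp_z^{\otimes t}\,\Big\|\,p_\star^{\otimes t}\Big)\le\E e^{t\eta^2\zeta^2}=\E e^{\sqrt{2t}\,\eta\Gamma\zeta}\le\E e^{t\eta^2\Gamma^2/D}=\Big(1-\frac{2t\eta^2}D\Big)^{-1/2}\le\sqrt{8/7}.
\]
So the total variation distance between $\E_zp_z^{\otimes t}$ and $p_\star^{\otimes t}$ is less than $1/6$. Passing to the actual Gibbs states costs at most $8t\sqrt\kappa\le1/32$, because $D\le n^{k+1}$. Hence
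\[
\dtr\Big(\E_z\rho_z^{\otimes t},\,\rho_\star^{\otimes t}\Big)<1/3 .
\]
A tester for the reference state $\rho_\star$ would accept these two states with probabilities that differ by at least $1/3$. We conclude that $\Cert(n,k,\beta,\eps)>q^kL/(256\eps^2)$.

\paragraph{Step 5: Choice of $L$.} Take $C_k\ge\max\{2C',4k+8,18\}$ and
\[
L=\min\Big\{\Big\lfloor\frac n{18}\Big\rfloor,\Big\lfloor\frac{\log_2\beta}{2C'}\Big\rfloor\Big\}.
\]
Then $q,L\ge1$. Both $2^{C'L}$ and $(n/\eps)^{C'}$ are at most $\sqrt\beta$, so the condition on $\beta$ from Step 3 holds. Finally, $q^kL=\Omega(n^k\min\{n,\log\beta\})$.
\end{proof}

\appendix

\section{General Tools}

We use the following facts freely. Trace distance is jointly convex and is subadditive under tensor products. For pure states it equals $\sqrt{1-|\langle\varphi|\psi\rangle|^2}$. Total variation distance is at most $\frac12\sqrt{\chi^2}$. The three results below are also known.

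\begin{proposition}[Sign Patterns \cite{War68,GJ95}]\label{prop:warren}
Consider $s$ real polynomials of degree at most $d$ in $v$ variables, where $d\ge1$. If $s\ge v$, they realize at most $(8eds/v)^v$ sign vectors in $\{-1,0,1\}^s$.
\end{proposition}

If $s<v$, there are at most $3^v$ sign vectors. So the bound $(8eds)^v$ holds in all cases.

\begin{lemma}[Lipschitz Functions of Matrices]\label{lem:frobenius}
Let $R,R'$ be Hermitian, and let $\phi$ be $\ell$-Lipschitz on an interval that contains both spectra. Then $\|\phi(R)-\phi(R')\|_F\le\ell\|R-R'\|_F$.
\end{lemma}

\begin{proof}
With orthonormal eigenpairs $(x_i,\psi_i)$ and $(x'_j,\psi'_j)$, we have
\[
\|\phi(R)-\phi(R')\|_F^2=\sum_{i,j}|\phi(x_i)-\phi(x'_j)|^2\,|\langle\psi_i|\psi'_j\rangle|^2 .
\]
Compare this with the same identity for the function $x\mapsto x$.
\end{proof}

\begin{lemma}[Continuity of Gibbs States; cf.\ {\cite[Lemma 4]{BCE25}}]\label{lem:lipschitz}
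If $\rho,\rho'$ are the Gibbs states of $H,H'$, then $\|\rho-\rho'\|_1\le\|H-H'\|$.
\end{lemma}

\begin{proof}
The two relative entropies between $\rho$ and $\rho'$ sum to $\Tr[(\rho-\rho')(H'-H)]\le\|\rho-\rho'\|_1\|H-H'\|$. By Pinsker's inequality, their sum is at least $\|\rho-\rho'\|_1^2$.
\end{proof}

\section{The Proof of Theorem \ref{thm:tester} (From Covers to Testers)}\label{app:tester}

\begin{proof}
Let $\calC$ be the cover and let $\omega=\rho^{\otimes t}\otimes\rho_0^{\otimes t}$. We refer to $\dtr(\rho,\rho_0)\le\eps_0$ as the close case, and to $\dtr(\rho,\rho_0)\ge\eps_0+\eps$ as the far case.

\paragraph{Step 1: One test per pair.} For $(\sigma,\sigma')\in\calC^2$, let $\Pi$ project onto the positive eigenspaces of $\sigma-\sigma'$, so that $\Tr[\Pi(\sigma-\sigma')]=\dtr(\sigma,\sigma')$. In the close case, $\Tr[\Pi(\rho-\rho_0)]\le\eps_0$ for every pair. In the far case, take $\sigma$ and $\sigma'$ within $\eps/16$ of $\rho$ and $\rho_0$. Then
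\[
\Tr[\Pi(\rho-\rho_0)]\ge\dtr(\sigma,\sigma')-\eps/8\ge\eps_0+3\eps/4 .
\]
Consider measuring $\{\Pi,I-\Pi\}$ on all $2t$ copies. Let $F_{\sigma,\sigma'}$ be the projector onto the event that the frequency of $\Pi$ among the copies of $\rho$ exceeds its frequency among the copies of $\rho_0$ by at least $\eps_0+3\eps/8$. The difference of the frequencies is an average of $t$ independent variables in $[-1,1]$. Put
\[
\alpha=e^{-t(3\eps/8)^2/2}\le e^{-t\eps^2/15}\le\delta^2/(4M^2).
\]
By Hoeffding's inequality, $\Tr[F_{\sigma,\sigma'}\omega]\le\alpha$ for all pairs in the close case. In the far case, one of these projectors, say $F$, has $\Tr[F\omega]\ge1-\alpha$.

\paragraph{Step 2: Merging the tests.} Let $S=\sum_{\sigma,\sigma'}F_{\sigma,\sigma'}$, and let $G$ be the spectral projector of $S$ for the interval $[\delta/4,\infty)$. The tester measures $\{G,I-G\}$ and answers ``far'' on outcome $G$.

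In the close case, $G\preceq(4/\delta)S$ gives $\Tr[G\omega]\le4M^2\alpha/\delta\le\delta$. In the far case, $(I-G)F(I-G)\preceq(I-G)S(I-G)\preceq(\delta/4)I$, and so $\|(I-G)F\|\le\sqrt\delta/2$. Therefore
\[
\sqrt{\Tr[(I-G)\omega]}=\|(I-G)\omega^{1/2}\|_F\le\|(I-G)F\omega^{1/2}\|_F+\|(I-F)\omega^{1/2}\|_F\le\frac{\sqrt\delta}2+\sqrt\alpha\le\sqrt\delta. \qedhere
\]
\end{proof}

\section{The Proof of Theorem \ref{thm:single} (Single-Copy Measurements)}

Chen, Cotler, Huang and Li \cite{CCHL21} showed that single-copy measurements have difficulty detecting an unknown Pauli string of high weight. We realize their instance with $2$-local Gibbs states. Step 2 below is their argument, included for completeness.

\begin{proof}
It suffices to treat $k=2$. Let $L$ be an integer with $1\le L\le n/4$, and set $\eta=4\eps$ and $\kappa=\eps^4/(n^24^L)$.

\paragraph{Step 1: The instance.} There are $L$ visible qubits and no memory. Choose $P_1,\dots,P_L$ independently and uniformly from $\{\pm X,\pm Y,\pm Z\}$. Let $P=P_1\otimes\cdots\otimes P_L$, and let $s_l=(I-P_l)/2$ act on the $l$-th visible qubit. We use the joint eigenbasis of the $s_l$. All labels are legal, and $V=A=0$. The witness is $c_1,\dots,c_L,e_1,\dots,e_L$, and
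\[
Q=\sum_l(c_l+s_l-2c_ls_l)+\Big(\sum_lc_l-\sum_l2^le_l\Big)^2 .
\]
This is a $(\kappa,2^{O(L)})$-verifier on $3L+1\le n$ qubits. It accepts exactly when $\sum_ls_l$ is even, that is, when $P=1$.

By Lemma \ref{lem:gadget} and Remark \ref{rem:null}, there is an absolute constant $C'\ge1$ such that the following holds when $\beta\ge(2^Ln/\eps)^{C'}$. The class contains states $\rho_P$, and a state $\rho_\star$ that does not depend on $P$, which are within $4\sqrt\kappa$ of
\[
\frac{I+\eta P}{2^L}\otimes\proj\Omega\qquad\text{and}\qquad\frac I{2^L}\otimes\proj\Omega,
\]
respectively. In particular, $\dtr(\rho_P,\rho_\star)\ge2\eps-8\sqrt\kappa\ge\eps$.

\paragraph{Step 2: The transcript.} Run a single-copy tester on $t\le(3/2)^L/(96\eps^2)$ copies of one of the two displayed states. Since $\Omega$ is fixed, each measurement amounts to a POVM on the visible qubits. Fix a transcript, and let $\omega_1,\dots,\omega_t$ be the POVM elements along it, normalized to have trace one. (For continuous outcomes, use their densities.) The likelihood ratio of the transcript is $\prod_j(1+\eta\Tr[P\omega_j])$.

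The squares of $\Tr[P'\omega_j]$ over all Pauli strings $P'$ sum to $2^L\Tr\omega_j^2\le2^L$. Hence $\E_P\Tr[P\omega_j]^2\le(2/3)^L$. We apply Jensen's inequality, the symmetry $P\leftrightarrow-P$, and the bound $\frac12\log(1-x)\ge-x$ for $x\in[0,1/4]$:
\[
\E_P\prod_j(1+\eta\Tr[P\omega_j])\ge\exp\Big(\sum_j\E_P\tfrac12\log\big(1-\eta^2\Tr[P\omega_j]^2\big)\Big)\ge1-t\eta^2(2/3)^L\ge\frac56 .
\]
This holds for every transcript, so the two laws of the transcript are within $1/6$ in total variation. Passing to $\rho_P$ and $\rho_\star$ adds at most $8t\sqrt\kappa\le1/12$. The total is less than $1/3$, and so $\Cert_1>(3/2)^L/(96\eps^2)$.

\paragraph{Step 3: Choice of $L$.} Take $C=\max\{2C',4\}$ and $L=\min\{\lfloor n/4\rfloor,\lfloor(\log_2\beta)/(2C')\rfloor\}$. Then $L\ge1$, the condition on $\beta$ holds, and $L=\Omega(\min\{n,\log\beta\})$.
\end{proof}

\end{document}
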